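# Sparsity-Constrained LQR in Fixed Dimension: The Trade-off between Performance Guarantee and Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear quadratic regulation in which the input may be nonzero at no more than $d$ times, and ask what fraction of the best possible cost reduction an efficient algorithm can guarantee. Nishida and Okano gave a guarantee for the greedy algorithm that is at most $\Lambda^{-2}$, where $\Lambda\ge1$ is the largest eigenvalue of the normalized Hessian of the cost. For every fixed state dimension $n\ge2$, we guarantee any fraction $\varphi<1$ in time $(1+\varphi\Lambda)^{(n-2)/2}$ times a polynomial in the input length and $1/(1-\varphi)$. Plants with at most two states therefore admit a fully polynomial-time approximation scheme, with no assumption on stability, controllability or conditioning. For $n\ge3$ and time-varying weights, we prove that the exponent is optimal under the Strong Exponential Time Hypothesis, and that no polynomial-time guarantee exceeds $\Lambda^{-1}$ by a power of $\Lambda$ unless P = NP. We also give a horizon-independent greedy guarantee under uniform full actuation with positive definite state weights, and a counterexample to the curvature bound of Nishida and Okano.

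## I. Introduction

An actuator that is idle most of the time saves energy and communication. This observation underlies maximum hands-off control [2] and the study of linear quadratic regulation (LQR) with a limited number of control actions [3]–[5]. The difficult part of the latter problem is the choice of the actuation times. Gao and Li [5] solved it efficiently for a scalar state and used branch and bound in higher dimensions.

The greedy algorithm is a simple alternative that comes with guarantees [6]. Nishida and Okano [1] analyzed it through the submodularity ratio [7] and the curvature [8]. Their guarantee is at most $\Lambda^{-2}$, where the eigenvalue $\Lambda$ typically grows exponentially with the horizon for an unstable plant. Known arguments for subset selection [7], [9] give order $\Lambda^{-1}$. Neither analysis uses the fact that the inputs interact only through an $n$-dimensional state.

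Dynamic programming does use this fact. Approximate pruning of sets of Riccati matrices was developed in [10], [11], and our algorithm builds on that idea. Related methods treat fully actuated problems without a quadratic input cost [12] and quadratic programs with banded matrices [13], [14]. On the negative side, sensor selection problems are known to be inapproximable when the state dimension is part of the input [15], [16].

This paper determines the achievable guarantee as a function of the running time, for each fixed $n\ge2$. Up to polynomial factors, a guarantee of order $\Lambda^{\theta-1}$, with $0<\theta\le1$, takes time $\Lambda^{\theta(n-2)/2}$. For $n\ge3$ and time-varying weights, this is optimal under the Strong Exponential Time Hypothesis (SETH). There is thus a threshold between two and three states:

- For $n\le2$, polynomial time gives $1-\varepsilon$, however large $\Lambda$ is.
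- For $n\ge3$, the best power of $\Lambda$ achievable in polynomial time is $\Lambda^{-1}$, unless P = NP.

A grid on the state space would suggest the exponent $n/2$. Rescaling removes one dimension. A second dimension is removed by our main tool, which assigns to each of the exponentially many Riccati matrices one of polynomially many directions along which a coarse grid suffices.

Section II states the problem, and Section III treats the greedy algorithm. Section IV studies the cost-to-go, and Section V proves the main results. Section VI gives examples and comparisons, and Section VII concludes.

**Notation:** We write $|\cdot|$ for the Euclidean norm or the cardinality, $|\cdot|_\infty$ for the maximum norm, and $\lambda_1$ for the largest eigenvalue. All data are rational, and $\ell$ is their binary encoding length. Every weight matrix is listed, so $\ell$ is at least the horizon. Polynomials denoted by $\mathrm{poly}$ may depend on $n$.

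## II. Problem formulation

Consider the plant
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,$$
with $x_0$ given. Let $\mathscr T=\{0,\dots,N-1\}$, $Q_k\succeq0$ and $R_k\succ0$. For $\mathscr S\subseteq\mathscr T$, let $J(\mathscr S)$ be the minimum of
$$x_N^\top Q_Nx_N+\sum_{k\in\mathscr T}\left(x_k^\top Q_kx_k+u_k^\top R_ku_k\right)$$
over inputs that vanish outside $\mathscr S$. As in [1], we maximize the cost reduction for a given budget $1\le d\le N$:
$$f(\mathscr S)=J(\emptyset)-J(\mathscr S),\qquad f^*=\max_{|\mathscr S|\le d}f(\mathscr S).$$
The function $f$ is nondecreasing, and $f(\emptyset)=0$.

Let $\Phi$ be block lower triangular with blocks $A^{i-j}$, and let $\Psi$ stack $A,\dots,A^N$. Put $\bar Q=\operatorname{diag}\{Q_1,\dots,Q_N\}$, $\bar R=\operatorname{diag}\{R_0,\dots,R_{N-1}\}$ and
$$G=\bar Q^{1/2}\Phi(I_N\otimes B)\bar R^{-1/2},\quad y=\bar Q^{1/2}\Psi x_0,\quad H=I+G^\top G,\quad g=G^\top y.$$
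In the normalized input $U$, the cost is $x_0^\top Q_0x_0+|U|^2+|y+GU|^2$. Hence
$$f(\mathscr S)=g_{\mathscr S}^\top H_{\mathscr S\mathscr S}^{-1}g_{\mathscr S},\tag{1}$$
where subscripts select time blocks. The matrices of [1] are $K(\mathscr S)=G_{\mathscr S}G_{\mathscr S}^\top$ and $L=yy^\top$. We define
$$\Lambda=\lambda_1(H)=\lambda_1(I+K(\mathscr T)),\qquad \tau_\omega=|g_\omega|^2=\operatorname{tr}[LK(\{\omega\})].$$
We assume $g\ne0$, since otherwise every schedule is optimal.

## III. Greedy algorithm and its submodularity ratio

Write $\rho_\Omega(\mathscr S)=f(\mathscr S\cup\Omega)-f(\mathscr S)$. The greedy algorithm starts from $\emptyset$ and adds, $d$ times, an element of largest marginal gain. Its output is denoted by $\mathscr S^g$.

The *submodularity ratio* is the largest $\gamma$ such that $\sum_{\omega\in\Omega\setminus\mathscr S}\rho_{\{\omega\}}(\mathscr S)\ge\gamma\rho_\Omega(\mathscr S)$ for all $\mathscr S,\Omega$. The *curvature* is the smallest $\alpha$ such that $\rho_{\{\omega\}}(\mathscr S')\ge(1-\alpha)\rho_{\{\omega\}}(\mathscr S)$ whenever $\mathscr S\subseteq\mathscr S'$ and $\omega\notin\mathscr S'$. It is known that $f(\mathscr S^g)\ge(1-e^{-\gamma})f^*$ [7], [8].

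Theorem 1 of [1] asserts that $\gamma\ge\underline\gamma$ and $\alpha\le\overline\alpha=1-\underline\gamma$, where
$$\underline\gamma=\frac{\min_\omega\tau_\omega}{\max_\omega\tau_\omega}\,\Lambda^{-2}.\tag{2}$$
The formula in [1] has the further factor $\min_\omega\lambda_n[I+K(\{\omega\})]^2$. We read $\lambda_n$ as the least eigenvalue, which is how the proof there uses it. The factor is then $1$ for $N\ge2$, since $\operatorname{rank}K(\{\omega\})\le n$. The resulting guarantee is $(1-e^{-\overline\alpha\underline\gamma})/\overline\alpha\le\underline\gamma$.

Our baseline is the following block form of the spectral argument in [7], [9]. We do not claim it as new.

**Proposition 1.** *We have $\gamma\ge1/\Lambda$, and hence $f(\mathscr S^g)\ge f^*/(1+\Lambda)$.*

*Proof.* Eliminating the inputs in $\mathscr S$ expresses $\rho_\Omega(\mathscr S)$ in the form (1), with a vector $g'$ and a Schur complement $H'$ satisfying $I\preceq H'\preceq\Lambda I$. Thus $\rho_\Omega(\mathscr S)\le\sum_{\omega\in\Omega\setminus\mathscr S}|g'_\omega|^2$ and $\rho_{\{\omega\}}(\mathscr S)\ge|g'_\omega|^2/\Lambda$. Finally, $1-e^{-1/\Lambda}\ge1/(1+\Lambda)$. ∎

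Under uniform full actuation, the dynamics give a bound that involves neither $\Lambda$ nor the horizon.

**Theorem 1.** *Suppose that $Q_1,\dots,Q_N\succ0$ and that, for some $s>0$,*
$$BR_k^{-1}B^\top\succeq s\left(Q_{k+1}^{-1}+AQ_k^{-1}A^\top\right)\quad\text{for all }k\in\mathscr T,$$
*where the last term is omitted for $k=0$. Then*
$$\gamma\ge\frac{s}{1+s},\qquad f(\mathscr S^g)\ge\left(1-(1+s)^{-d}\right)f(\mathscr T).$$

*Proof.* Let $\Omega\not\subseteq\mathscr S$, and let $\omega$ be the earliest element of $\Omega\setminus\mathscr S$. Let $u$ be optimal for $\mathscr S$. Define the input $u+\tilde u$ as follows. Before $\omega$ it equals the optimal input for $\mathscr S\cup\Omega$. At $\omega$ it is the cheapest input that sends the state to zero, which exists because $B$ has rank $n$. Afterwards it vanishes. Then $\tilde u$ is supported on $\mathscr S\cup\{\omega\}$.

Let $\xi$ be the response to $\tilde u$ from the zero state. Split the cost of $(\xi,\tilde u)$ into $r=\tilde u_\omega^\top R_\omega\tilde u_\omega$ and the remainder $q$. For some $c$, the cost of $u+\lambda\tilde u$ is
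$$J(\mathscr S)-2\lambda c+\lambda^2(q+r).$$
At $\lambda=1$ this is at most $J(\mathscr S\cup\Omega)+r$, so $2c-q\ge\rho_\Omega(\mathscr S)$.

Put $z=\xi_{\omega+1}-A\xi_\omega$. The hypothesis and the Cauchy–Schwarz inequality give
$$sr=s\,z^\top(BR_\omega^{-1}B^\top)^{-1}z\le\xi_{\omega+1}^\top Q_{\omega+1}\xi_{\omega+1}+\xi_\omega^\top Q_\omega\xi_\omega\le q.$$
Taking $\lambda=s/(1+s)$, we obtain $\rho_{\{\omega\}}(\mathscr S)\ge\lambda(2c-q)\ge\lambda\rho_\Omega(\mathscr S)$. This bounds $\gamma$. With $\Omega=\mathscr T$, it also shows that each greedy step divides $f(\mathscr T)-f(\mathscr S)$ by at least $1+s$. ∎

Sections IV and V make no assumption on actuation.

## IV. Explicit form and structure of the cost-to-go

In this section, $n\ge2$ is fixed and the goal is a guarantee $1-\varepsilon$ with $0<\varepsilon<1$.

### A. Reduction to scalar stages

We first arrange that $A$ is invertible and $Q_N\succ0$. Replace them by $A+tI$ and $Q_N+tI$, with $0<t\le1$. The entries of $H$ and $g$ become polynomials in $t$ of degree $O(N)$, with coefficients bounded by $2^{\mathrm{poly}(\ell)}$. Since $H\succeq I$, every $f(\mathscr S)$ changes by at most $2^{\mathrm{poly}(\ell)}t$, and so does $\Lambda$.

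Moreover, $2^{-\mathrm{poly}(\ell)}\le f^*\le2^{\mathrm{poly}(\ell)}$. We can therefore choose $t$ of polynomial length so that $A+tI$ is invertible, $f$ changes by at most $\varepsilon f^*$, and $\Lambda$ changes by at most $1$. This only replaces $\varepsilon$ by $3\varepsilon$ in the guarantee.

By trying polynomially many scalings $2^ix_0$ and keeping the best output, we may also assume that
$$1/4<f^*\le1.\tag{3}$$

Next, use $A^{-k}x_k$ as the state, and write
$$A^{-k-1}BR_k^{-1}B^\top(A^{-k-1})^\top=\sum bb^\top,\qquad (A^k)^\top Q_kA^k=\sum qq^\top$$
with polynomially many nonzero rational vectors. Such sums come from an $LDL^\top$ factorization. Indeed, a pivot $i/j$ equals $ij/j^2$, and each power of two in the binary expansion of $ij$ is a square or twice a square.

The least input cost of a displacement depends only on $\sum bb^\top$. Thus, after dropping the constant $x_0^\top Q_0x_0$, the problem becomes a chronological sequence of polynomially many *stages* $j=1,\dots,M$ of two kinds:

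- An *input stage* maps $x$ to $x+b_ju$ at cost $u^2$. If its time is not selected, it is *off* and $u=0$. Otherwise it is *on*.
- A *penalty stage* leaves $x$ unchanged and costs $(q_j^\top x)^2$.

The terminal cost has the matrix $P_{\rm end}=(A^N)^\top Q_NA^N\succ0$.

A *tail* $\sigma$ at stage $j$ declares each input stage $i\ge j$ on or off. It must treat stages of the same time alike and turn on at most $d$ times. Its optimal cost from the state $x$ is $x^\top P_\sigma x$. The matrix $P_\sigma$ is a rational Schur complement, computable in polynomial time. Let $\|x\|_j^2$ be the cost of the all-off tail. Then
$$x^\top P_\sigma x\le\|x\|_j^2,\qquad \|x\|_{j+1}\le\|x\|_j.$$

The *output* of a trajectory is the vector that lists its inputs, its values $q_i^\top x$, and $P_{\rm end}^{1/2}$ times its final state. The cost is the squared norm of the output. Let $Y_jx$ be the output of the uncontrolled trajectory from $x$ at stage $j$. Let $\Pi_\sigma$ be the orthogonal projection onto the outputs of $\sigma$-trajectories that start from $0$. Least squares gives
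$$P_\sigma=Y_j^\top(I-\Pi_\sigma)Y_j,\qquad |\Pi_\sigma Y_jx_0|^2\le f^*\le1.\tag{4}$$
The inequality holds because its left side is the reduction obtained by staying idle before stage $j$ and then using $\sigma$.

### B. Labels of tails

We give each tail a *label* $(v,w,a)$, consisting of two vectors and a positive number. The label also records the stages at which $v$ and $w$ were set.

The empty tail at stage $M+1$ has $v=(1,0,\dots,0)^\top$, $w=P_{\rm end}v$ and $a=v^\top P_{\rm end}v$. Put $\Theta_j=M+2-j$. When a tail is extended from stage $j+1$ to stage $j$, its label changes as follows.

- At a penalty stage, set $w\leftarrow q_j$ if $\Theta_{j+1}(q_j^\top v)^2>a$. Then, in either case, set $a\leftarrow a+(q_j^\top v)^2$.
- At an on stage, set $v\leftarrow b_j$ and $a\leftarrow1$ if $a(w^\top b_j)^2>(w^\top v)^2$.
- At an off stage, change nothing.

The number $a$ is determined by $j$ and the stage at which $v$ was set. Hence there are at most $(M+1)^2$ labels per stage.

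**Lemma 1.** *Let $\sigma$ be a tail at stage $j$ with label $(v,w,a)$. Then $w^\top v\ne0$ and*
$$a\left(\frac{w^\top x}{w^\top v}\right)^2\le\Theta_j\,x^\top P_\sigma x\quad\text{for all }x.\tag{5}$$
*Moreover, for a number $c_v$ that depends only on $j$ and the label,*
$$v^\top P_\sigma v\le a,\qquad |v^\top P_\sigma x_0-c_v|\le\sqrt a.\tag{6}$$

*Proof.* The rules preserve $w^\top v\ne0$. For the empty tail, (5) is the Cauchy–Schwarz inequality. Suppose that (5) holds at stage $j+1$ for a matrix $P$ and a label $(v,w,a)$. Write $\Theta=\Theta_{j+1}$, and use primes for the updated quantities.

At a penalty stage, $P'=P+q_jq_j^\top$. If $w$ is kept, then $a'\le a(\Theta+1)/\Theta$, and (5) follows from $P'\succeq P$. If $w$ is replaced, then $a'<(\Theta+1)(q_j^\top v)^2$, and (5) follows from $P'\succeq q_jq_j^\top$.

At an on stage, write $w^\top x=w^\top(x+b_ju)-(w^\top b_j)u$. Apply (5) and Cauchy–Schwarz, and minimize over $u$. This gives
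$$(w^\top x)^2\le\left(\Theta\frac{(w^\top v)^2}{a}+(w^\top b_j)^2\right)x^\top P'x.$$
The rule makes $(w^\top v')^2/a'$ the larger of $(w^\top v)^2/a$ and $(w^\top b_j)^2$, so (5) follows. An off stage changes neither $P$ nor the label.

For (6), consider the trajectory that starts from $v$, stays idle until the stage at which $v$ was set, and moves to zero there with $u=-1$. If $v$ was never replaced, it stays idle throughout. Its output $o_v$ satisfies $|o_v|^2=a$, and every tail with this label permits it. Therefore $(I-\Pi_\sigma)Y_jv=(I-\Pi_\sigma)o_v$. Now (4) gives (6), with $c_v=o_v^\top Y_jx_0$. ∎

Inequality (5) bounds the coordinate along $v$ of every low-cost state, while (6) shows that a coarse approximation of this coordinate is enough.

### C. Comparison of tails

The *class* of a tail consists of its label, its number of on times, and its decision at its first input stage. There are polynomially many classes. The class of a tail determines which extensions by one stage are permitted, and the class of each extension.

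Fix an optimal schedule. Let $\sigma_j^*$ be its tail at stage $j$, let $C_j^*$ be the class of this tail, and let $x_0+\xi_j$ be the optimal state before stage $j$. Thus $\xi$ is the response from zero to the optimal input $u^*$. Its output is $-\Pi_{\sigma_1^*}Y_1x_0$, whose squared norm is $f^*\le1$. Consequently,
$$\xi_j^\top P_{\sigma_j^*}\xi_j\le1,\qquad\|\xi_j\|_j^2\le\Lambda.\tag{7}$$
For the second bound, apply $u^*$ before stage $j$ and zero afterwards, starting from zero. The state cost is at least $\|\xi_j\|_j^2$ and at most $(\Lambda-1)|u^*|^2$, where $|u^*|\le1$.

Replacing $\sigma_j^*$ by any $\sigma\in C_j^*$ leaves the schedule feasible. By optimality,
$$W(\sigma):=1+(x_0+\xi_j)^\top(P_\sigma-P_{\sigma_j^*})(x_0+\xi_j)\ge1.$$
The next lemma allows us to compare tails at a perturbed state. Its error is measured against $f^*$, even when $J(\emptyset)$ is far larger.

**Lemma 2.** *Let $(v,w,a)$ be the label of $C_j^*$, and let $0<\eta\le1/60$. Suppose that*
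$$\zeta=\lambda\xi_j+sv+e,\qquad |1-\lambda|\le\eta,\quad |s|\sqrt a\le\eta,\quad\|e\|_j\le\eta.$$
*If $\sigma,\sigma'\in C_j^*$ and $(x_0+\zeta)^\top(P_{\sigma'}-P_\sigma)(x_0+\zeta)\le0$, then $W(\sigma')\le(1+60\eta)W(\sigma)$.*

*Proof.* Fix any $\sigma\in C_j^*$, and write $P=P_\sigma$ and $W=W(\sigma)$. Starting from $x_0$, use $u^*$ before stage $j$ and the optimal $\sigma$-input afterwards. Write the output as $Y_1x_0+\tilde o$. Applying (4) to the spliced schedule, we find that the cost reduction satisfies
$$f^*-(W-1)=-2\tilde o^\top Y_1x_0-|\tilde o|^2\le2\sqrt{f^*}\,|\tilde o|-|\tilde o|^2.$$
Hence $(|\tilde o|-\sqrt{f^*})^2\le W-1$, and so $|\tilde o|^2\le2W$.

Now start from zero, use $u^*$ before stage $j$, and continue with the $\sigma$-input that is optimal for $\xi_j$. The resulting output $o$ satisfies
$$\xi_j^\top P\xi_j\le|o|^2\le|\tilde o|^2\le2W.$$
The product $o^\top Y_1x_0$ equals $\xi_j^\top Px_0$ plus a contribution from the stages before $j$, which does not depend on $\sigma$. By (4), the absolute value of this product is at most $\sqrt{2W}$. Also by (4),
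$$|e^\top Px_0-e^\top Y_j^\top Y_jx_0|\le\|e\|_j.$$

Put $\Delta=\zeta-\xi_j$. These bounds and (6) show that $\Delta^\top Px_0$ is within $\eta(\sqrt{2W}+2)\le3.5\eta\sqrt W$ of a number independent of $\sigma$. The triangle inequality also gives $(\Delta^\top P\Delta)^{1/2}\le3.5\eta\sqrt W$. Therefore
$$(x_0+\zeta)^\top P(x_0+\zeta)-(x_0+\xi_j)^\top P(x_0+\xi_j)=2\Delta^\top Px_0+2\Delta^\top P\xi_j+\Delta^\top P\Delta$$
is within $(7+10+1)\eta W\le20\eta W$ of a number independent of $\sigma$.

Applying this to $\sigma$ and $\sigma'$ yields $(1-20\eta)W(\sigma')\le(1+20\eta)W(\sigma)$. Since $\eta\le1/60$, the claim follows. ∎

## V. Optimal performance guarantee

We can now state the main results.

**Theorem 2.** *Fix $n\ge2$. There is a deterministic algorithm that, given an instance and a rational $\varphi\in(0,1)$, returns $\mathscr S$ with $|\mathscr S|\le d$ and $f(\mathscr S)\ge\varphi f^*$ in time*
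$$(1+\varphi\Lambda)^{(n-2)/2}\,\mathrm{poly}\!\left(\ell,\frac1{1-\varphi}\right).$$
*Here $\ell$ includes the encoding of $\varphi$.*

**Theorem 3.** *Fix $n\ge3$, a rational $\theta\in(0,1]$, and $c>0$. Suppose that a deterministic algorithm returns a feasible $\mathscr S$ with $f(\mathscr S)\ge c\Lambda^{\theta-1}f^*$ on every instance with $A=B=I_n$ and time-varying weights.*

1. *If it runs in polynomial time, then P = NP.*
2. *If it runs in time $\Lambda^{\theta(n-2)/2-\mu}\,\mathrm{poly}(\ell)$ for some $\mu>0$, then SETH is false.*

### A. The algorithm

We first treat $\varphi=1-\varepsilon$, in the setting of Section IV. Put
$$\eta=\frac{\varepsilon}{300M},\qquad\delta=\frac1{\lceil6nM/\eta\rceil},\qquad D=\left\lceil\sqrt{1+\operatorname{tr}K(\mathscr T)}\right\rceil+1.$$
Then $\sqrt\Lambda+1\le D\le3\sqrt{Nn\Lambda}$. In this subsection, $\mathrm{poly}$ means $\mathrm{poly}(\ell,1/\varepsilon)$.

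Let $\mathcal G=\delta\mathbb Z\cap[-D,D]$. Let $\mathcal Y_r\subset\mathbb R^r$ consist of $0$ and all points that have one coordinate of the form $\pm\delta(1+\delta)^i\in[-D,D]$, with $i\ge0$ an integer, and all other coordinates in $\mathcal G$. Define
$$\mathcal Z=\mathcal Y_1\quad(n=2),\qquad\mathcal Z=\mathcal G\times\mathcal Y_{n-2}\quad(n\ge3).$$

**Lemma 3.** *For $1\le r\le n$, we have $|\mathcal Y_r|\le D^{r-1}\mathrm{poly}$. Given $x\in[-D,D]^{n-1}$, one can find in polynomial time $z\in\mathcal Z$ and $\lambda\in[1-\delta,1]$ with $|z-\lambda x|_\infty\le\delta$.*

*Proof.* The count follows from $\log D\le\mathrm{poly}$. Consider the coordinates of $x$ that correspond to the factor $\mathcal Y$. If all are smaller than $\delta$ in absolute value, replace them by zero and take $\lambda=1$. Otherwise choose $\lambda$ to shrink the largest one to a value $\pm\delta(1+\delta)^i$. Round the remaining coordinates of $\lambda x$ to $\mathcal G$. ∎

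The algorithm runs through $j=M,\dots,1$. It builds one table for each *transition* $C\to C'$, that is, for each class $C$ at stage $j+1$ and each permitted extension to stage $j$. Let $v$ be the first vector of the label of $C$, and let $(v',w',a')$ be the label of $C'$.

**Coordinates.** Choose a two-dimensional rational subspace $E$ that contains $v$, and also $b_j$ if the stage is on. Then $v'\in E$. Orthogonality below refers to $\|\cdot\|_j$.

Choose a rational orthogonal basis $p_1,\dots,p_n$ with $p_1$ parallel to $v'$ and $E=\operatorname{span}\{p_1,p_2\}$. Choose also a rational $p'\in E$ orthogonal to $v$. Scale all these vectors to have norms in $[1,2]$. Identify $z=(z_2,\dots,z_n)\in\mathcal Z$ with $\sum_{i\ge2}z_ip_i$, and write $z_\perp=\sum_{i\ge3}z_ip_i$.

**Test points.** Let $\hat a$ be a power of two with $\sqrt{a'}\le\hat a<2\sqrt{a'}$. For $z\in\mathcal Z$ and $h\in\delta\mathbb Z$ with $|h|\le4(M+1)$, let $\zeta(z,h)$ be the point of $z+\mathbb Rv'$ that satisfies
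$$\hat a\,\frac{w'^\top\zeta(z,h)}{w'^\top v'}=h.$$

**Entries.** For $n\ge3$, the *candidates* for $z$ are the extensions, along this transition, of all tails returned by
$$\mathrm{Query}(C,\;z_\perp+tp'),\qquad t\in\mathcal G.$$
For $n=2$, they are the extensions of all tails stored for $C$. The entry $(z,h)$ stores a candidate $\sigma$ that minimizes
$$(x_0+\zeta(z,h))^\top P_\sigma(x_0+\zeta(z,h)).\tag{8}$$
If there is no candidate, the entry is empty.

**Queries.** The procedure $\mathrm{Query}(C',x)$ visits every table leading into $C'$. If the last $n-1$ coordinates of $x$ in the basis of that table lie in $[-D,D]$, it rounds them to $z$ by Lemma 3 and returns the entries $(z,h)$ for all $h$. At stage $M+1$, the empty tail is stored and is always returned.

The output of the algorithm is the best schedule returned by $\mathrm{Query}(C,0)$, over all classes $C$ at stage $1$.

*Proof of Theorem 2.* Call $x$ *$i$-close at stage $j$* if
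$$x=\lambda\xi_j+sv_j^*+e,\qquad1-i\delta\le\lambda\le1,\quad s\in\mathbb R,\quad\|e\|_j\le2ni\delta,$$
where $v_j^*$ is the first vector of the label of $C_j^*$. For $i\le2M+1$, both $i\delta$ and $2ni\delta$ are at most $\eta$. We prove the following by backward induction.

*Claim. If $x$ is $2j$-close at stage $j$, then $\mathrm{Query}(C_j^*,x)$ returns a tail with $W\le(1+60\eta)^{M+1-j}$.*

The case $j=M+1$ is immediate. For $j\le M$, consider the table of the transition $C_{j+1}^*\to C_j^*$ taken by the optimal schedule. By (7), the last $n-1$ coordinates of $x$ have absolute value at most $\sqrt\Lambda+1\le D$. The query therefore rounds $x$ to a point $z$, which is $(2j+1)$-close. Write $z=\lambda\xi_j+sv'+e$ accordingly.

We first find a good candidate for $z$. Put $x'=\lambda\xi_{j+1}+e$. Since $\xi_{j+1}-\xi_j\in E$, we have $x'-z\in E$. Thus
$$x'=z_\perp+t'p'+s'v$$
for some $t',s'$. An input stage leaves the norm unchanged, and a penalty stage leaves the state unchanged. In both cases (7) gives $\|\xi_{j+1}\|_j\le\sqrt\Lambda$, so $|t'|\le\|x'\|_j\le D$.

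Let $t\in\mathcal G$ be nearest to $t'$. Because $\|\cdot\|_{j+1}\le\|\cdot\|_j$, the point $z_\perp+tp'$ is $(2j+2)$-close at stage $j+1$. By induction, the query at this point returns a tail $\sigma$ with $W(\sigma)\le(1+60\eta)^{M-j}$. Its extension $\sigma^+$ is a candidate for $z$, also when $n=2$. Using the input of the optimal trajectory at stage $j$ shows that $W(\sigma^+)\le W(\sigma)$.

We next find a good test point. By (5), applied to $\sigma_j^*$, and by (7),
$$\hat a\left|\frac{w'^\top(\lambda\xi_j+e)}{w'^\top v'}\right|\le2\sqrt{\Theta_j}\,(1+\eta)\le4(M+1).$$
Hence, for some permitted $h$,
$$\zeta(z,h)=\lambda\xi_j+e+s''v',\qquad|s''|\sqrt{a'}\le\delta.$$
By Lemma 2, the tail stored at $(z,h)$ has $W\le(1+60\eta)W(\sigma^+)$. The query returns this tail, which proves the claim.

Since $\xi_1=0$, the claim applies to $x=0$ at stage $1$. The output therefore satisfies
$$1+f^*-f(\mathscr S)\le(1+60\eta)^M\le e^{\varepsilon/5}\le1+\varepsilon/4.$$
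By (3), $f(\mathscr S)\ge(1-\varepsilon)f^*$.

We turn to the running time. There are polynomially many tables, each query returns polynomially many tails, and all numbers have polynomial length. For $n=2$, each table has polynomial size, so the total time is polynomial.

For $n\ge3$, fix a table, $z_\perp$ and $h$. The corresponding $|\mathcal G|$ entries share one list of at most $D\,\mathrm{poly}$ candidates. For each candidate, (8) is a quadratic polynomial in the single variable $z_2$. The lower envelope of $k$ such polynomials has at most $2k-1$ pieces and can be computed in $O(k\log k)$ operations [18]. Its breakpoints are roots of rational quadratics, so they can be compared exactly in polynomial time. All these entries are therefore filled in time $D\,\mathrm{poly}$. There are $D^{n-3}\mathrm{poly}$ choices of $z_\perp$, so the total time is $\Lambda^{(n-2)/2}\mathrm{poly}$.

This proves the theorem for $\varphi\ge1/2$. For $\varphi<1/2$, replace every $R_k$ by $R_k/(2\varphi)$. The new instance has $\tilde\Lambda=1+2\varphi(\Lambda-1)$. In the original input coordinates, its Hessian lies between the original Hessian and $1/(2\varphi)$ times it, and the linear term is unchanged. Thus $2\varphi f\le\tilde f\le f$. Solving the new instance with $\varepsilon=1/2$ gives
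$$f(\mathscr S)\ge\tilde f(\mathscr S)\ge\tilde f^*/2\ge\varphi f^*$$
within the stated time. ∎

### B. Optimality of the exponent

Subset Sum asks whether some subset of $p$ positive integers, each at most $T$, has sum $T$. It is NP-complete. We also use the following result.

**Proposition 2** ([17]). *Assuming SETH, for every $\epsilon>0$ there is $\epsilon'>0$ such that Subset Sum cannot be solved in time $O(T^{1-\epsilon}2^{\epsilon'p})$.*

*Proof of Theorem 3.* We may assume $c\le1$. Put $r=n-2$, $\Gamma=\lfloor T^{1/r}\rfloor+1$ and $F=p\Gamma$. Let $\mathbf a_1,\dots,\mathbf a_p\in\{0,\dots,\Gamma-1\}^r$ be the base-$\Gamma$ digit vectors of the integers.

A subset has sum $T$ exactly when its digit vectors add up to some $\mathbf a_*\in\{0,\dots,F-1\}^r$ with $\sum_l(\mathbf a_*)_l\Gamma^{l-1}=T$. Each coordinate of such a target is determined modulo $\Gamma$ by the earlier ones. Hence there are at most $p^r$ targets, and we treat each separately.

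Take $A=B=I_n$, $N=2p+1$ and $d=p+1$. Write the state as $(x^{(1)},x^{(2)},x^{(3)})\in\mathbb R\times\mathbb R\times\mathbb R^r$. For a large $V\ge1$ and a small $t\in(0,1]$, set $x_0=(0,-t,0)$ and $R_k^{-1}=b_kb_k^\top+t^4I$, where
$$b_0=(1,t,0),\qquad b_{2i-1}=(0,1,0),\qquad b_{2i}=(0,1,\mathbf a_i/F)\quad(1\le i\le p).$$
The only state costs are:

- $t^{-2}(x^{(2)})^2$ at time $1$;
- $V(x^{(2)}-ix^{(1)})^2$ at time $2i+1$, for $1\le i\le p$;
- in addition, $V|x^{(3)}-x^{(1)}\mathbf a_*/F|^2$ at time $N$.

Equivalently, the input is $u_k=b_k\nu_k+t^2\tilde\nu_k$, at cost $\nu_k^2+|\tilde\nu_k|^2$. In these variables, every weighted state residual is affine. Its coefficients are polynomials in $t$ of degree at most two, whose own coefficients are bounded by $\mathrm{poly}(p)\sqrt V$. In particular, the residual at time $1$ is $-1+\nu_0+t\tilde\nu_0^{(2)}$. It follows that $\Lambda\le\pi V$ for some $\pi=\mathrm{poly}(p)\ge1$.

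At $t=0$ the variables $\tilde\nu_k$ have no effect on the residuals, and the cost becomes
$$(\nu_0-1)^2+\sum_{k=0}^{2p}\nu_k^2+V\sum_{i=1}^p\chi_i^2+V|\psi|^2,$$
where
$$\chi_i=\sum_{k=1}^{2i}\nu_k-i\nu_0,\qquad\psi=\frac1F\Big(\sum_{i=1}^p\mathbf a_i\nu_{2i}-\mathbf a_*\nu_0\Big).$$
Let $f_0$ be the corresponding cost reduction, and put $\beta=(2p+1)^2F^2/V$. By the least squares formula (1), a choice $t=1/\mathrm{poly}(p,V)$ ensures $|f-f_0|\le\beta$ on all schedules.

If $0\notin\mathscr S$, then $f_0(\mathscr S)=0$. Otherwise, optimizing the scale of $\nu$ gives
$$\frac1{f_0(\mathscr S)}=\min\Big\{2+\sum_{k\ge1}\nu_k^2+V\sum_i\chi_i^2+V|\psi|^2:\ \nu_0=1,\ \operatorname{supp}\nu\subseteq\mathscr S\Big\}.$$

Call $\mathscr S$ *valid* if it consists of $0$ and exactly one element of each pair $\{2i-1,2i\}$, and $\sum_{i:\,2i\in\mathscr S}\mathbf a_i=\mathbf a_*$. A valid schedule exists exactly when the target is attainable. For a valid schedule, setting $\nu_k=1$ on $\mathscr S$ gives $f_0(\mathscr S)\ge1/(p+2)$.

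Now let $\mathscr S\ni0$ be feasible but not valid. Take any $\nu$ in the minimum above, and let $\kappa$ be the largest of $|\psi|_\infty$ and the $|\chi_i|$. With $\chi_0=0$,
$$|\nu_{2i-1}+\nu_{2i}-1|=|\chi_i-\chi_{i-1}|\le2\kappa.$$
If $\mathscr S$ misses a pair, then $\kappa\ge1/2$. Otherwise the budget allows exactly one element of each pair, and
$$\frac1F\le\frac1F\Big|\sum_{i:\,2i\in\mathscr S}\mathbf a_i-\mathbf a_*\Big|_\infty\le(2p+1)\kappa.$$
In both cases $V\kappa^2\ge1/\beta$. Thus every feasible schedule that is not valid has $f_0(\mathscr S)\le\beta$, and hence $f(\mathscr S)\le2\beta$.

Choose an integer $V\le\mathrm{poly}(p)F^{2/\theta}$ with
$$V^\theta\ge5\pi(p+2)(2p+1)^2F^2/c.$$
If a valid schedule exists, then $f^*\ge1/(p+2)-\beta\ge1/(2(p+2))$. The algorithm then returns $\mathscr S$ with
$$f(\mathscr S)\ge\frac{c(\pi V)^{\theta-1}}{2(p+2)}\ge\frac52\beta,$$
so $\mathscr S$ is valid. Checking the validity of the outputs therefore decides Subset Sum. The instances have length $\mathrm{poly}(p,\log T)$, which proves part 1.

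For part 2, we may assume $\mu<\theta r/2$. Since $F\le2pT^{1/r}$, the total time is at most
$$p^r(\pi V)^{\theta r/2-\mu}\,\mathrm{poly}(p,\log T)\le T^{1-2\mu/(\theta r)}\,\mathrm{poly}(p,\log T).$$
By Proposition 2, this is impossible under SETH. ∎

**Corollary 1.** *For $n\le2$, maximizing $f$ admits a fully polynomial-time approximation scheme. For each fixed $n\ge3$, with time-varying weights allowed, the following hold.*

1. *A guarantee of order $\Lambda^{-1}$ is achievable in polynomial time. No higher power of $\Lambda$ is, unless P = NP.*
2. *For rational $\theta\in(0,1]$, a guarantee of order $\Lambda^{\theta-1}$ is achievable in time $\Lambda^{\theta(n-2)/2}\mathrm{poly}(\ell)$. Under SETH, this exponent cannot be lowered.*

*Proof.* For $n\le2$, use Theorem 2, adding a zero state coordinate if $n=1$. For $n\ge3$, use Proposition 1, and Theorem 2 with a rational $\varphi\in[\Lambda^{\theta-1}/4,\Lambda^{\theta-1}/2]$. The lower bounds are Theorem 3. ∎

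## VI. Examples and comparison with the existing results

### A. Performance of the greedy solution on a planar plant

Theorem 2 can improve exponentially on the actual performance of the greedy algorithm, even with constant weights. Let $A=\operatorname{diag}\{2,3/4\}$, $B=(1,1)^\top$, $Q_k=I$, $R_k=1$, $x_0=(0,1)^\top$ and $d=2$. From (1),
$$f(\{N-1\})=\tfrac13\left(\tfrac9{16}\right)^N,\qquad f(\{N-1-i\})\le\left(\tfrac{16}7\right)^2\left(\tfrac9{16}\right)^N\left(\tfrac49\right)^i.$$
The first greedy choice $\omega$ is therefore within a bounded distance of $N$. Hence $H_{\omega\omega}\le C$ for a constant $C$.

For any $k\ne\omega$, Cauchy–Schwarz gives $H_{k\omega}^2\le(1-1/C)H_{kk}H_{\omega\omega}$. After scaling to unit diagonal, the corresponding $2\times2$ block of $H$ has least eigenvalue at least $1/(2C)$. Thus
$$f(\{k,\omega\})\le2C\left(f(\{k\})+f(\{\omega\})\right)=O\!\left((9/16)^N\right).$$

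In contrast, the input $(u_0,u_1)=(s,-2s)$ returns the unstable coordinate to zero. Its cost is quadratic in $s$, with a bounded leading coefficient and a linear coefficient tending to $-12/7$. Hence $f^*$ is bounded away from zero for large $N$. The greedy ratio is $O((9/16)^N)$, whereas Theorem 2 gives $1-\varepsilon$ in polynomial time.

### B. The curvature bound

The inequality $\alpha\le\overline\alpha$ of [1] does not hold in general. Take
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad x_0=\begin{bmatrix}-5\\2\end{bmatrix},$$
with $N=2$, $Q_0=Q_1=0$, $Q_2=I$ and $R_k=1$. Then
$$H=\begin{bmatrix}3&1\\1&2\end{bmatrix},\qquad g=\begin{bmatrix}1\\2\end{bmatrix}.$$
It follows that $f(\{0\})=1/3$ and $f(\{1\})=f(\{0,1\})=2$, so $\alpha=1$. However, $\tau_0=1$ and $\tau_1=4$, so $\overline\alpha<1$ under either reading of $\lambda_n$.

The guarantee derived from (2) nevertheless remains true, because every set of $d$ times meets it. Indeed, (1) gives $f(\mathscr S)\ge d\min_\omega\tau_\omega/\Lambda$ and $f^*\le d\max_\omega\tau_\omega$.

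### C. Comparison of the guarantees

Whenever the guarantee of [1] is at least $1/\mathrm{poly}(\ell)$, equation (2) forces $\Lambda\le\mathrm{poly}(\ell)$. For fixed $n$, Theorem 2 then raises the guarantee to $1-\varepsilon$ in polynomial time.

Theorem 1 applies in every dimension. In the first example of [1], $A$ is the $5\times5$ Jordan block with eigenvalue $1.1$, and $B=0.1I$, $Q_k=0.1I$, $R_k=I$, $N=50$. There
$$\Lambda\ge10^{-3}\left(\tbinom{49}{4}1.1^{45}\right)^2>2\times10^{11}.$$
Thus (2) is below $10^{-22}$, and the bound of Proposition 1 is below $10^{-11}$. Since $A$ has spectral norm at most $2.1$, Theorem 1 applies with $s=10^{-3}/5.41$. It gives $\gamma>1.8\times10^{-4}$ for every horizon.

## VII. Conclusion

We have shown that, in fixed state dimension $n\ge2$, a fraction $\varphi$ of the optimal cost reduction can be guaranteed in time $(1+\varphi\Lambda)^{(n-2)/2}$, up to polynomial factors. Conditioning is thus no obstacle for planar plants. From three states on, the trade-off is optimal under SETH.

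The polynomial factors are large and their degree grows with $n$, so further work is needed to make the algorithm practical. The lower bounds use time-varying weights, and we do not know whether they persist for constant weights.
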